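# Stationary state distribution and characteristic correlation time of Langevin splitting schemes *via* plane rotations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A numerical scheme for the Langevin equation is judged by the distribution that it samples and by the time over which its samples stay correlated. Li *et al.* determined both quantities for twelve splitting schemes applied to the harmonic system, including the virtual dynamics versions of eight of them. We give a short proof of these results. After a diagonal change of scale, each of the first eight schemes consists of rotations and a thermostat, from which the stationary distribution can be read off in any dimension. The characteristic correlation time is a sum of squares, and a second rotation makes this sum telescope. One formula then covers the eight schemes, real and virtual dynamics, the potential energy and the Hamiltonian. It displays the optimal friction coefficient and the high friction plateau directly. The last four schemes reduce to the first eight.

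## I. Introduction

A thermostat for molecular simulation has two tasks at a finite time interval $\Delta t$. Its stationary state should be close to the Boltzmann distribution, and it should produce uncorrelated samples quickly. The harmonic system is the standard model on which both can be assessed exactly.

Consider the Hamiltonian

$$H=\tfrac12\mathbf p^{\mathsf T}\mathbf M^{-1}\mathbf p+U(\mathbf x),\qquad U(\mathbf x)=\tfrac12(\mathbf x-\mathbf x_{eq})^{\mathsf T}\mathbf A(\mathbf x-\mathbf x_{eq}),\tag{1}$$

and the Langevin equation at inverse temperature $\beta$,

$$\mathrm d\mathbf x=\mathbf M^{-1}\mathbf p\,\mathrm dt,\qquad \mathrm d\mathbf p=-\nabla U\,\mathrm dt-\boldsymbol\gamma\mathbf p\,\mathrm dt+(2\boldsymbol\gamma\mathbf M/\beta)^{1/2}\mathrm d\mathbf w .\tag{2}$$

The mass matrix $\mathbf M$ and the friction matrix $\boldsymbol\gamma$ are diagonal and positive, $\mathbf A$ is symmetric positive definite, and $\mathbf w$ is a standard Wiener process. The characteristic correlation time of an observable $f$ under a given scheme is

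$$\tau=\Delta t\sum_{n=0}^\infty\frac{\langle f_nf_0\rangle-\langle f\rangle^2}{\langle f^2\rangle-\langle f\rangle^2},\tag{3}$$

where $f_n$ is the value after $n$ steps and the averages refer to the stationary state of the scheme. The choices $f=U$ and $f=H$ define $\tau_{pot}$ and $\tau_{Ham}$.

Li, Han, Chai, Wang, Zhang, Chen, Liu and Shao[1] analyzed twelve schemes for Eq. (2). Their main result, which they present as a series of equations and tables, has three parts.

**(A)** In any dimension, each of the first eight schemes has the Gaussian stationary distribution given in Table 1. It is independent of $\boldsymbol\gamma$ and is the same for real and virtual dynamics. The configurational distribution is exact for the "middle" and "PV-middle" schemes, and the momentum distribution is exact for the other six.

**(B)** In one dimension, $\tau_{pot}$ and $\tau_{Ham}$ of these schemes are given by Eq. (17). They diverge as $\gamma\to0$. As $\gamma\to\infty$ they reach a finite plateau, which is common to real and virtual dynamics. For real dynamics the optimal friction coefficient is finite exactly in the ranges of Table 2, and is then given by Eq. (21). For virtual dynamics the correlation times decrease with $\gamma$, except in the two "side" schemes, where they equal those of real dynamics.

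**(C)** In one dimension, the last four schemes have Gaussian stationary distributions that depend on $\gamma$ [Eqs. (25)–(28)]. Their correlation times, given by Eq. (14), diverge both as $\gamma\to0$ and as $\gamma\to\infty$.

Stationary states of such schemes have been obtained in several other works, from the second moments[2,3,4], by substitution of a candidate density[5], or by following a covariance matrix through the substeps[6]. Most of the labor in Ref. [1] lies in the correlation times. One approach there diagonalizes the one-step matrix and sums geometric series. The other, which is used again in Ref. [7], propagates fourth moments through a product of five $3\times3$ matrices and then performs a matrix inversion. Either calculation is written out for $\tau_{pot}$ of the "middle" scheme and has to be repeated for the other cases. We know of no shorter derivation. Related correlation times have been computed for generalized hybrid Monte Carlo[8] and for exactly integrated Langevin dynamics[9].

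The purpose of this paper is to prove (A)–(C) from two elementary identities, Eqs. (10) and (13). The ideas behind both are classical. The Verlet step for an oscillator is well known to be a rotation in rescaled variables (see, e.g., Ref. [10]), and Eq. (10) is a half-step version of this fact. Eq. (13) is the second-order case of a variance formula in control theory[11], and its proof uses the rotation of the normalized lattice filter[12]. Our contribution is to combine them into a derivation that treats all the cases together. Both identities are proved below, and no result of Ref. [1] is assumed.

Section II defines the schemes. Sections III, IV and V prove (A), (B) and (C), respectively. Section VI works out the "middle" scheme as an example, and Section VII concludes.

## II. Numerical algorithms

Let $\boldsymbol\Omega=(\mathbf M^{-1/2}\mathbf A\mathbf M^{-1/2})^{1/2}$, which is the frequency $\omega$ in one dimension. We use the reduced variables

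$$x=\beta^{1/2}\boldsymbol\Omega\mathbf M^{1/2}(\mathbf x-\mathbf x_{eq}),\qquad p=\beta^{1/2}\mathbf M^{-1/2}\mathbf p,\tag{4}$$

so that $\beta U=|x|^2/2$ and $\beta H=(|x|^2+|p|^2)/2$. Define

$$a=\boldsymbol\Omega\Delta t/2,\qquad k=1-a^2 .\tag{5}$$

We assume the usual stability condition, that $\omega\Delta t<2$ for every eigenvalue $\omega$ of $\boldsymbol\Omega$. Then $a$ and $k$ are commuting positive definite matrices. They need not commute with $\boldsymbol\gamma$.

**1. First type of repartition**

The position update, the momentum update and the thermostat are

$$X_a(x,p)=(x+ap,\,p),\quad P_a(x,p)=(x,\,p-ax),\quad T_c(x,p)=\big(x,\;cp+(1-c^2)^{1/2}\mu\big).\tag{6}$$

A fresh standard Gaussian vector $\mu$ is drawn at each use. Real dynamics has $c=e^{-\boldsymbol\gamma\Delta t}$ and virtual dynamics has $c=-e^{-\boldsymbol\gamma\Delta t}$. For either sign, $T_c$ leaves the position unchanged and preserves the Maxwell distribution.

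We abbreviate $X=X_a$ and $P=P_a$, and let products act from right to left. Four of the schemes are

$$\begin{aligned}&\text{middle: } PXT_cXP, &&\text{end: } T_c\,PXXP,\\ &\text{beginning: } PXXP\,T_c, &&\text{side: } T_d\,PXXP\,T_d .\end{aligned}\tag{7}$$

Exchanging $X$ and $P$ gives the four position-Verlet ("PV") schemes. In the two "side" schemes $d=\pm e^{-\boldsymbol\gamma\Delta t/2}$, with the minus sign for virtual dynamics. For these two schemes we define $c=d^2=e^{-\boldsymbol\gamma\Delta t}$ in both cases. The real "middle" scheme is the BAOAB method of Leimkuhler and Matthews[2].

**2. Second and third types of repartition**

Here the system is one-dimensional, and we put $\nu=\omega/\gamma$. Let $Y_t$ be the exact evolution under the force and the thermostat over a time $t$. Let $Z_t$ be the exact evolution under the free motion and the thermostat. With $q=e^{-\gamma t}$,

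$$\begin{aligned}Y_t(x,p)&=\big(x,\;qp-\nu(1-q)x+(1-q^2)^{1/2}\mu\big),\\ Z_t(x,p)&=\big(x+\nu(1-q)p,\;qp\big)+\zeta,\end{aligned}\tag{8}$$

where $\zeta$ is an independent centered Gaussian vector with covariance

$$\Theta_t=\begin{pmatrix}\nu^2(2\gamma t-3+4q-q^2)&\nu(1-q)^2\\ \nu(1-q)^2&1-q^2\end{pmatrix}.$$

The last four schemes are

$$\begin{aligned}&\text{middle-pT: } XY_{\Delta t}X, &&\text{side-pT: } Y_{\Delta t/2}XXY_{\Delta t/2},\\ &\text{middle-xT: } PZ_{\Delta t}P, &&\text{side-xT: } Z_{\Delta t/2}PPZ_{\Delta t/2}.\end{aligned}\tag{9}$$

Each of the twelve schemes sends $z=(x,p)^{\mathsf T}$ to $Fz$ plus independent centered Gaussian noise. We call the matrix $F$ the linear part of the scheme and write $W$ for the stationary covariance of $z$. The linear part of $T_c$ is $D_c=\mathrm{diag}(1,c)$.

## III. Stationary distribution for the harmonic system

**1. The half step as a rotation**

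Introduce the block matrices

$$R=\begin{pmatrix}\sqrt k&a\\-a&\sqrt k\end{pmatrix},\qquad S_x=\begin{pmatrix}\sqrt k&0\\0&1\end{pmatrix},\qquad S_p=\begin{pmatrix}1&0\\0&\sqrt k\end{pmatrix}.$$

The matrix $R$ is orthogonal because $k+a^2=1$. Comparing entries gives

$$\begin{aligned}XP&=\begin{pmatrix}k&a\\-a&1\end{pmatrix}=S_xRS_p^{-1}=S_p^{-1}RS_x,\\ PX&=\begin{pmatrix}1&a\\-a&k\end{pmatrix}=S_pRS_x^{-1}=S_x^{-1}RS_p .\end{aligned}\tag{10}$$

The thermostat commutes with $S_x$, since the two act on different variables. Therefore

$$PXT_cXP=S_p(RT_cR)S_p^{-1},\qquad PXXP=S_x^{-1}R^2S_x,$$

$$XPT_cPX=S_p^{-1}(RT_cR)S_p,\qquad XPPX=S_xR^2S_x^{-1}.$$

Each of the first eight schemes thus equals $SGS^{-1}$, where $S$ is listed in Table 1 and

$$G=RT_cR,\quad T_cR^2,\quad R^2T_c,\quad T_dR^2T_d\tag{11}$$

for the middle, end, beginning and side arrangements, respectively.

Every factor of $G$ preserves the standard Gaussian distribution. Hence the scheme preserves the centered Gaussian distribution with $W=S^2$, for every friction matrix and for both real and virtual dynamics. Eq. (4) converts this to the last two columns of Table 1.

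**Table 1.** Stationary distributions of the first eight schemes. The position and the momentum are independent Gaussian vectors with means $\mathbf x_{eq}$ and $0$.

| Scheme | $S$ | $\beta\,\mathrm{Cov}(\mathbf x)$ | $\beta\,\mathrm{Cov}(\mathbf p)$ |
|---|---|---|---|
| middle | $S_p$ | $\mathbf A^{-1}$ | $\mathbf M-\frac{\Delta t^2}4\mathbf A$ |
| end, beginning, side | $S_x^{-1}$ | $\big(\mathbf A-\frac{\Delta t^2}4\mathbf A\mathbf M^{-1}\mathbf A\big)^{-1}$ | $\mathbf M$ |
| PV-middle | $S_p^{-1}$ | $\mathbf A^{-1}$ | $\big(\mathbf M^{-1}-\frac{\Delta t^2}4\mathbf M^{-1}\mathbf A\mathbf M^{-1}\big)^{-1}$ |
| PV-end, PV-beginning, PV-side | $S_x$ | $\mathbf A^{-1}-\frac{\Delta t^2}4\mathbf M^{-1}$ | $\mathbf M$ |

**2. Convergence to the stationary state**

A cyclic permutation of matrix factors does not change the eigenvalues. By Eq. (11), $F$ therefore has the eigenvalues of $R^2D_c$, where

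$$R^2=\begin{pmatrix}r&s\\-s&r\end{pmatrix},\qquad r=k-a^2=1-2a^2,\qquad s=2a\sqrt k .\tag{12}$$

Suppose that $R^2D_cz=\varepsilon z$ with $|\varepsilon|\ge1$. Then $|D_cz|\ge|z|$, which forces $z=(x,0)^{\mathsf T}$. The momentum component of the eigenvalue equation now reads $sx=0$, so $z=0$. All eigenvalues thus lie inside the unit circle, and $F^n\to0$.

Two trajectories driven by the same noise differ by $F^n$ times their initial difference. Taking one of them to be stationary shows that every initial distribution converges to that of Table 1. This proves (A), together with the uniqueness of the stationary state.

For the free particle, $\mathbf A=0$, there is no normalizable stationary distribution of the position. The momentum is then changed only by the thermostat, so it converges to the Maxwell distribution.

## IV. Characteristic correlation time

From now on the system is one-dimensional. By Eq. (12), $\det F=c$ and $\operatorname{tr}F=(1+c)r$, with $r^2+s^2=1$ and $s>0$.

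**1. A telescoping sum**

By the Cayley–Hamilton theorem, any scalar or vector $u_n$ that is a fixed linear function of $F^n$ satisfies

$$u_{n+2}=(1+c)r\,u_{n+1}-c\,u_n .$$

Put $v_n=(u_{n+1}-rc\,u_n)/s$. The recurrence gives $sv_{n+1}=ru_{n+1}-cu_n$, and hence

$$u_{n+1}=r\,(cu_n)+s\,v_n,\qquad v_{n+1}=-s\,(cu_n)+r\,v_n .$$

That is, the pair $(u_{n+1},v_{n+1})$ is a rotation of $(cu_n,v_n)$. The quantity $u_nu_n^{\mathsf T}+v_nv_n^{\mathsf T}$ therefore loses exactly $(1-c^2)u_nu_n^{\mathsf T}$ in step $n$. It tends to zero, so the losses add up to its initial value:

$$(1-c^2)\sum_{n=0}^\infty u_nu_n^{\mathsf T}=u_0u_0^{\mathsf T}+v_0v_0^{\mathsf T}.\tag{13}$$

In the stationary state $z_n$ and $z_0$ are jointly Gaussian, with $\langle z_nz_0^{\mathsf T}\rangle=F^nW$. Centered jointly Gaussian variables obey Isserlis' formula[13], $\langle\xi^2\eta^2\rangle-\langle\xi^2\rangle\langle\eta^2\rangle=2\langle\xi\eta\rangle^2$. The $n$-th term of the sum in Eq. (3) is thus $\|F^nW\|^2/\|W\|^2$. Here $\|K\|^2$ stands for $K_{xx}^2$ in the case of the potential energy, and for the sum of the squares of all four entries in the case of the Hamiltonian. Applying Eq. (13) to each entry of $F^nW$ yields

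$$\tau=\frac{\Delta t}{1-c^2}\left[1+\frac{\|(F-rc)W\|^2}{s^2\,\|W\|^2}\right].\tag{14}$$

This derivation uses only the Gaussian stationary state, the trace and determinant of $F$, and $F^n\to0$. It will apply to the last four schemes as well.

**2. The first eight schemes**

Let $\bar G$ be the linear part of $G$, and put $N=(\bar G-rc)/s$. Since $F=S\bar GS^{-1}$ and $W=S^2$, we have $(F-rc)W/s=SNS$. The fraction inside the brackets of Eq. (14) becomes

$$\frac{N_{xx}^2+\lambda(N_{xp}^2+N_{px}^2)+\lambda^2N_{pp}^2}{1+\lambda^2},\tag{15}$$

where $\lambda=0$ for $\tau_{pot}$ and $\lambda=W_{pp}/W_{xx}$ for $\tau_{Ham}$. By Table 1, the latter ratio is $k$ for the four schemes of Eq. (7) and $1/k$ for the four PV schemes.

The middle arrangement has $\bar G=RD_cR$. The end, beginning and side arrangements have $\bar G=D_{c_1}R^2D_{c_2}$, with $(c_1,c_2)=(c,1)$, $(1,c)$ and $(d,d)$. These two forms of $\bar G$ give, respectively,

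$$N=\begin{pmatrix}(1-c)k/s&(1+c)/2\\-(1+c)/2&-(1-c)a^2/s\end{pmatrix},\qquad N=\begin{pmatrix}(1-c)r/s&c_2\\-c_1&0\end{pmatrix}.\tag{16}$$

Thus $N_{xp}^2+N_{px}^2$ equals $1+c^2$ for end and beginning. It is smaller by $(1-c)^2/2$ for middle and by $(1-c)^2$ for side. Substituting into Eq. (15) and using $s^2=4a^2k$, we obtain

$$\boxed{\;\tau=\frac{\Delta t}{1-c^2}\left[1+\frac{\lambda(1+c^2)+E\,(1-c)^2}{1+\lambda^2}\right]\;}\tag{17}$$

with

$$E=\begin{cases}(k-\lambda a^2)^2/s^2&\text{(PV-)middle},\\ r^2/s^2&\text{(PV-)end and (PV-)beginning},\\ r^2/s^2-\lambda&\text{(PV-)side}.\end{cases}\tag{18}$$

The friction coefficient and the choice of real or virtual dynamics enter only through $c$.

**3. Optimal friction coefficient and plateau**

Put $g=(1-c)/(1+c)$. Then

$$\frac1{1-c^2}=\frac12+\frac{g+g^{-1}}4,\qquad \frac{1+c^2}{1-c^2}=\frac{g+g^{-1}}2,\qquad \frac{(1-c)^2}{1-c^2}=g,$$

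and Eq. (17) takes the form

$$\tau=\frac{\Delta t}2+\frac{(1+\lambda)^2\Delta t}{4(1+\lambda^2)}\left(\frac1g+\frac g{g_*^2}\right),\qquad g_*=\left[1+\frac{4E}{(1+\lambda)^2}\right]^{-1/2}.\tag{19}$$

The last bracket is positive because $E\ge-\lambda$ and $\lambda\ne1$. As a function of $g>0$, the correlation time decreases until $g=g_*$ and increases afterwards. Moreover, $g_*<1$ exactly when $E>0$.

**1) Real dynamics case**

Here $g=\tanh(\gamma\Delta t/2)$ rises from $0$ to $1$ as $\gamma$ runs from $0$ to $\infty$. Hence $\tau$ diverges as $\gamma\to0$ and approaches the plateau

$$\tau^{\gamma\to\infty}=\Delta t\left[1+\frac{\lambda+E}{1+\lambda^2}\right].\tag{20}$$

If $E\le0$, it decreases for all $\gamma$. If $E>0$, it has a single minimum, with

$$\gamma^{\rm opt}=\frac2{\Delta t}\operatorname{artanh}g_*,\qquad \tau^{\min}=\frac{\Delta t}2\left[1+\frac{(1+\lambda)^2}{(1+\lambda^2)\,g_*}\right].\tag{21}$$

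Table 2 spells out the condition $E>0$.

**Table 2.** Values of $\omega\Delta t=2a\in(0,2)$ for which the optimal friction coefficient of real dynamics is finite.

| Scheme and observable | Condition $E>0$ | Range of $\omega\Delta t$ |
|---|---|---|
| middle (both); PV-middle ($\tau_{pot}$) | always | all |
| PV-middle ($\tau_{Ham}$) | $k\neq a$ | all except $\sqrt5-1$ |
| (PV-)end, (PV-)beginning (both); (PV-)side ($\tau_{pot}$) | $r\ne0$ | all except $\sqrt2$ |
| side ($\tau_{Ham}$) | $\lvert r\rvert>2ak$ | below $0.80606\ldots$ or above $1.70927\ldots$ |
| PV-side ($\tau_{Ham}$) | $\lvert r\rvert>2a$ | below $\sqrt3-1$ |

**2) Virtual dynamics case**

In the two "side" schemes $c=d^2$ does not depend on the sign of $d$, so the correlation times equal those of real dynamics.

In the other six schemes $g=\coth(\gamma\Delta t/2)$ falls from $\infty$ to $1$, and $g_*\le1$ because $E\ge0$. Hence $\tau$ decreases monotonically from infinity to the same plateau, Eq. (20). Changing the sign of $c$ in Eq. (17) also gives

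$$\tau^{\rm vir}-\tau^{\rm real}=\frac{2E\,\Delta t}{(1+\lambda^2)\sinh(\gamma\Delta t)}\ge0 ,\tag{22}$$

with strict inequality whenever $E>0$, and in particular for the "middle" scheme. This completes the proof of (B).

## V. The last four schemes

**1. Reduction to the first type of repartition**

Take $c=e^{-\gamma\Delta t}$, $d=\sqrt c$ and $g=\tanh(\gamma\Delta t/2)$, and define $b=\nu g$. Then $0<b<a$ and $b(1+c)=\nu(1-c)$. (A similar rescaling by a hyperbolic tangent appears in Ref. [14].) Comparison of Eqs. (6) and (8) shows that, in distribution,

$$Y_{\Delta t}=P_bT_cP_b,\qquad Z_{\Delta t}=X_bT_cX_b+(\sigma\mu',0),\tag{23}$$

where $\mu'$ is a further independent standard Gaussian variable. Indeed, the linear parts agree. The noise covariances agree as well, provided that the extra term supplies the missing position variance

$$\sigma^2=(\Theta_{\Delta t})_{xx}-b^2(1-c^2)=\nu^2(2\gamma\Delta t-4g)=4\nu(a-b).$$

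In the variables $(x\sqrt{b/a},\,p)$, "middle-pT" is therefore "PV-middle" with $a$ replaced by $\sqrt{ab}$. In the variables $(x\sqrt{a/b},\,p)$, "middle-xT" is "middle" with the same replacement, plus the extra noise. For the rest of this section we accordingly set

$$k=1-ab,\qquad r=1-2ab,\qquad s^2=4abk,\tag{24}$$

and the stability condition may be relaxed to $ab<1$.

Two half steps of $Y$ or $Z$ make a full step, so the side schemes in Eq. (9) are cyclic rearrangements of the middle ones. All four schemes thus have $\det F=c$, $\operatorname{tr}F=(1+c)r$ and $F^n\to0$.

**2. Stationary distribution**

Table 1 gives at once

$$W^{\text{middle-pT}}=\mathrm{diag}(a/b,\;1/k).\tag{25}$$

For "middle-xT" without the extra noise it gives $\mathrm{diag}(b/a,\,k)$. After the final momentum update the extra noise is $\sigma\mu'u_0$, with $u_0=(1,-a)^{\mathsf T}$. Its accumulated contribution to the covariance is $\sigma^2\sum_nu_nu_n^{\mathsf T}$, where $u_n=F^nu_0$.

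Applying $F=P_aX_bD_cX_bP_a$ to $u_0$ gives $(F-rc)u_0=(r-c,\,-a(r+c))^{\mathsf T}$. Eq. (13) then yields

$$W^{\text{middle-xT}}=\begin{pmatrix}b/a&0\\0&k\end{pmatrix}+\frac{a-b}{agk(1-c^2)}\begin{pmatrix}1-2rc+c^2&-a(1-c^2)\\-a(1-c^2)&a^2(1+2rc+c^2)\end{pmatrix}.\tag{26}$$

For the side schemes we use the standard relation between cyclic rearrangements[15]. With $Q=Y_{\Delta t/2}X$, Eq. (9) shows that $(\text{side-pT})\,Q=Q\,(\text{middle-pT})$. Hence $Q$ carries the stationary state of "middle-pT" to that of "side-pT". The same holds for the xT schemes with $Q=Z_{\Delta t/2}P$. Writing $m=\nu(1-d)$, we have

$$W^{\text{side-pT}}=L_1W^{\text{middle-pT}}L_1^{\mathsf T}+\mathrm{diag}(0,\,1-c),\qquad L_1=\begin{pmatrix}1&a\\-m&d-am\end{pmatrix},\tag{27}$$

$$W^{\text{side-xT}}=L_2W^{\text{middle-xT}}L_2^{\mathsf T}+\Theta_{\Delta t/2},\qquad L_2=\begin{pmatrix}1-am&m\\-ad&d\end{pmatrix}.\tag{28}$$

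All four stationary states are centered Gaussian distributions. They are unique by the argument of Section III-2.

**3. Characteristic correlation time**

Eq. (14), with $F$ from Eq. (9) and $W$ from Eqs. (25)–(28), gives $\tau_{pot}$ and $\tau_{Ham}$ in closed form. The two limits can be found without expanding these expressions. First, $\tau\ge\Delta t/(1-c^2)$, so $\tau$ diverges as $\gamma\to0$.

Now let $\gamma\to\infty$. Then $b,c,d,m,s\to0$ and $g,k\to1$. By Eqs. (25)–(28), $W_{xp}$ and $W_{pp}$ stay bounded, while $W_{xx}$ tends to infinity for the pT schemes and to $1$ for the xT schemes. Thus $\|W\|/W_{xx}$ stays bounded.

The linear parts of $Y_t$ and $Z_t$ tend to $\mathrm{diag}(1,0)$. Hence $F_{xx}\to1$ in all four schemes. Also $F_{xp}\to0$, except in "middle-pT", where $W_{xp}=0$. In every case

$$\frac{[(F-rc)W]_{xx}}{W_{xx}}=F_{xx}-rc+F_{xp}\frac{W_{xp}}{W_{xx}}\to1 .$$

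The ratio $\|(F-rc)W\|/\|W\|$ therefore stays away from zero. Since $s\to0$, Eq. (14) shows that $\tau\to\infty$. These schemes have no plateau, and by continuity each correlation time attains its minimum at a finite friction coefficient when $\omega\Delta t<2$. This proves (C).

## VI. Examples and discussions

Consider the "middle" scheme, which is the one recommended in Ref. [1], and return to $k=1-a^2$. For the potential energy $\lambda=0$ and $E=k/(4a^2)$. For the Hamiltonian $\lambda=k$ and $E=k^3/(4a^2)$. Eq. (17) gives

$$\tau_{pot}=\frac{4a^2+k(1-c)^2}{\omega^2\Delta t\,(1-c^2)},\qquad \tau_{Ham}=\frac{4a^2(1+k+k^2+kc^2)+k^3(1-c)^2}{\omega^2\Delta t\,(1-c^2)(1+k^2)} .\tag{29}$$

With $c=e^{-\gamma\Delta t}$ these expand to Eqs. (182) and (187) of Ref. [1]. With $c=-e^{-\gamma\Delta t}$ they expand to its Eqs. (199) and (200).

Eq. (19) shows their structure. Let $\Gamma=2g/\Delta t$, which Ref. [1] identifies as the friction parameter of the Grønbech-Jensen–Farago algorithm[3]. Since $a^2(1+k)^2+k^3=1+a^2k$, we obtain

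$$\begin{aligned}\tau_{pot}&=\frac{\Delta t}2+\frac12\left(\frac1\Gamma+\frac\Gamma{\omega^2}\right),\\ \tau_{Ham}&=\frac{\Delta t}2+\frac1{2(1+k^2)}\left[\frac{(1+k)^2}\Gamma+\frac{(1+a^2k)\,\Gamma}{\omega^2}\right].\end{aligned}\tag{30}$$

Apart from the constant $\Delta t/2$, the first line is the continuous-time correlation time with $\gamma$ replaced by $\Gamma$. This explains the plateau. Real dynamics covers only the range $\Gamma<2/\Delta t$, virtual dynamics covers $\Gamma>2/\Delta t$, and the two meet as $\gamma\to\infty$.

The optimal values follow from Eq. (21):

$$\gamma_{pot}^{\rm opt}=\frac1{\Delta t}\ln\frac{2+\omega\Delta t}{2-\omega\Delta t},\qquad \tau_{pot}^{\min}=\frac{\Delta t}2+\frac1\omega,\tag{31}$$

$$\gamma_{Ham}^{\rm opt}=\frac2{\Delta t}\operatorname{artanh}\frac{a(1+k)}{\sqrt{1+a^2k}},\qquad \tau_{Ham}^{\min}=\frac{\Delta t}2+\frac{(1+k)\sqrt{1+a^2k}}{(1+k^2)\,\omega}.\tag{32}$$

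The last expression replaces Eqs. (191)–(192) of Ref. [1], which involve a polynomial of degree fourteen in $\omega\Delta t$. For real dynamics and $\Delta t\to0$, Eq. (30) tends to the known values $\tau_{pot}=\frac12(1/\gamma+\gamma/\omega^2)$ and $\tau_{Ham}=1/\gamma+\gamma/(4\omega^2)$. The optimal friction coefficients tend to $\omega$ and $2\omega$.

## VII. Concluding remarks

The harmonic analysis of the twelve schemes of Ref. [1] follows from two rotations. The first, Eq. (10), produces the stationary distributions without an ansatz and shows that they are reached from any initial state. The second gives Eq. (13), which sums the correlation function from its first two terms. No eigenvectors, fourth-moment equations or $3\times3$ inverses have to be computed. The thirty-two correlation times of the first eight schemes are all instances of Eq. (17), and the sign of the single quantity $E$ decides whether real dynamics has a finite optimal friction coefficient.

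The proof depends on the linearity of the force. It makes no claim about anharmonic or molecular systems, for which Ref. [1] gives numerical evidence of similar behavior.

## References

1. D. Li, X. Han, Y. Chai, C. Wang, Z. Zhang, Z. Chen, J. Liu, and J. Shao, J. Chem. Phys. **147**, 184104 (2017); arXiv:1707.04685.
2. B. Leimkuhler and C. Matthews, Appl. Math. Res. Express **2013**, 34 (2013); J. Chem. Phys. **138**, 174102 (2013).
3. N. Grønbech-Jensen and O. Farago, Mol. Phys. **111**, 983 (2013).
4. N. Grønbech-Jensen, "Linear analysis of stochastic Verlet-type integrators for Langevin equations," arXiv:2505.04100.
5. Z. Zhang, X. Liu, Z. Chen, H. Zheng, K. Yan, and J. Liu, J. Chem. Phys. **147**, 034109 (2017); arXiv:1705.02236.
6. Y. Wang, Y. Wang, and Y. Wu, "Quantitative convergence and uniform error bounds for third-order Langevin samplers," arXiv:2612.10950, Section 5.2.
7. D. Li, Z. Chen, Z. Zhang, and J. Liu, Chin. J. Chem. Phys. **30**, 735 (2017); arXiv:1711.09497.
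8. A. D. Kennedy and B. Pendleton, Nucl. Phys. B **607**, 456 (2001); arXiv:hep-lat/0008020.
9. R. D. Skeel and C. Hartmann, "Choice of damping coefficient in Langevin dynamics," arXiv:2106.11597.
10. S. Blanes, F. Casas, and J. M. Sanz-Serna, SIAM J. Sci. Comput. **36**, A1556 (2014).
11. K. J. Åström, E. I. Jury, and R. G. Agniel, IEEE Trans. Autom. Control **15**, 468 (1970).
12. A. H. Gray and J. D. Markel, IEEE Trans. Acoust. Speech Signal Process. **23**, 268 (1975).
13. L. Isserlis, Biometrika **12**, 134 (1918).
14. D. A. Sivak, J. D. Chodera, and G. E. Crooks, J. Phys. Chem. B **118**, 6466 (2014); arXiv:1301.3800.
15. B. Leimkuhler, C. Matthews, and G. Stoltz, IMA J. Numer. Anal. **36**, 13 (2016).
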